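# On the convergence of a derivative-free trust region algorithm with separable structure: counterexamples, and a short proof for a safeguarded version

Claude

*Autonomous unpublished manuscript*

**Abstract** Xue and Sun (2014) stated that the gradient of the augmented Lagrangian tends to zero along the iterates of their derivative-free filter trust region algorithm. We show by two examples that this statement is false under its published assumptions, so it has no proof at full strength. We then add four safeguards, which let the ratio test overrule a refusal by the filter, make the changes not checked by that test summable, regulate the reduction of the radii, and limit the step. For the safeguarded algorithm we prove the same limit under the original smoothness, boundedness and model-quality assumptions. The proof is short because the squared gradient norms have summable increments.

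**Keywords** constrained optimization, derivative-free optimization, trust region method, filter, global convergence, counterexample

**MSC(2020)** 65K05, 90C30, 90C56

## 1 Introduction

This paper concerns the problem

$$\min\ f(w)=f_1(x)+f_2(y)\quad\text{s.t.}\quad c(w)=0,\qquad w=(x,y),\tag{1.1}$$

where the functions are smooth, $c$ may be vector-valued, and only values of $f_1$ and $f_2$ can be computed.

Xue and Sun [11] proposed a method for (1.1) that combines interpolation models, an augmented Lagrangian $L_k$, the filter of Fletcher and Leyffer [4], and one trust region radius for each block of variables. Their main result [11, Theorem 4.11] is that the iterates satisfy

$$\lim_{k\to\infty}\|\nabla L_k(w_k)\|=0.\tag{1.2}$$

The usual route to such a limit in derivative-free optimization is that of Conn, Scheinberg and Vicente [3], which [11] largely follows; Hough and Roberts [6] give a compact version. One treats finitely many successful iterations separately, shows that the radius tends to zero, proves that the lower limit of the gradient norms is zero, and excludes oscillation by means of two interlaced subsequences. The recent derivative-based framework of Rieussec and Bastin [7] also goes through the lower limit. A direct route is available when the radius is scaled by the gradient [8, Corollary 3.3], but the radii in [11] are not of that kind.

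We cannot prove (1.2) at its published strength, because it is false. In one of our examples the filter blocks every step from some iteration on. In the other, the multiplier update produces a cycle. Both have exact models and exactly solved subproblems.

We prove (1.2) for the algorithm with the four safeguards of Section 3. The examples show that neither of the first two can simply be omitted. The proof uses one inequality to show that the gradient norms converge, and then rules out a positive limit. It needs no preliminary result on vanishing radii, on finitely many successes or on the lower limit, and no interlaced subsequences. No convergence result is quoted.

Several ideas come from earlier work. Summing the increments of a squared gradient norm is a device from the analysis of stochastic gradient methods; see Bottou, Curtis and Nocedal [1, Corollary 4.12]. The comparison of true and model gradients through the criticality step appears in [3] and [6, Lemma 3.4]. Bounding the smallest radius from below is the standard approach to structured trust regions [2, Section 10.2]. Our contributions are the counterexamples and the combination of these ideas into a short proof.

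Section 2 fixes the notation. Section 3 states the algorithm and the safeguards. Section 4 contains the counterexamples and the convergence proof, and Section 5 concludes.

## 2 The trust-region framework and the interpolation models

### 2.1 The trust-region framework

Norms are Euclidean. Iteration $k$ has a point $w_k=(x_k,y_k)$, a multiplier $p_k$, and radii $\Delta_{1,k},\Delta_{2,k}\in(0,\Delta_{\max}]$. Put

$$B_k=\{(x,y):\|x-x_k\|\le\Delta_{1,k},\ \|y-y_k\|\le\Delta_{2,k}\},\qquad r_k=\min\{\Delta_{1,k},\Delta_{2,k}\}.$$

Let $\theta=\frac12\|c\|^2$, let $u>0$ be fixed, and let $m_{i,k}$ be a quadratic interpolation model of $f_i$. Define

$$L(w,p)=f(w)+p^{\mathrm T}c(w)+u\theta(w),\qquad L_k=L(\cdot,p_k),$$

$$Q_k(w)=m_{1,k}(x)+m_{2,k}(y)+p_k^{\mathrm T}c(w)+u\theta(w),$$

$$G_k=\|\nabla L_k(w_k)\|,\qquad \pi_k=\|\nabla Q_k(w_k)\|.$$

The shares of block $i$ in these functions are

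$$L_{i,k}=f_i+\tfrac12(p_k^{\mathrm T}c+u\theta),\qquad Q_{i,k}=m_{i,k}+\tfrac12(p_k^{\mathrm T}c+u\theta).$$

Given the trial step $s_k$, write $\delta\phi=\phi(w_k)-\phi(w_k+s_k)$ for any function $\phi$, and set

$$\rho_k=\frac{\delta L_k}{\delta Q_k},\qquad e_{i,k}=\delta L_{i,k}-\delta Q_{i,k}=\delta f_i-\delta m_{i,k}.$$

### 2.2 Interpolation models

A model $m_i$ is *fully linear* on a ball of radius $\Delta$ if, on that ball,

$$|f_i-m_i|\le\kappa_{ef}\Delta^2,\qquad \|\nabla f_i-\nabla m_i\|\le\kappa_{eg}\Delta,$$

where $\kappa_{ef}$ and $\kappa_{eg}$ are fixed. We call iteration $k$ *certified* if each interpolation set is well-poised in its current ball or in a smaller concentric ball. Only two properties of the interpolation procedure are needed.

**Assumption 2.1.** *At a certified iteration, both models are fully linear on their current balls.*

**Assumption 2.2.** *If all trial steps from some iteration on are rejected, then infinitely many iterations are certified.*

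The first combines the meaning of well-poisedness in [11] with Assumption 2.2 of that paper. The second is the finiteness of geometry improvement, which is taken as given in the proof of [11, Lemma 4.5]. It can be ensured by rebuilding the sets after an uncertified rejection.

At a certified iteration we therefore have

$$|e_{i,k}|\le2\kappa_{ef}\Delta_{i,k}^2,\qquad G_k\le\pi_k+\kappa_{eg}(\Delta_{1,k}+\Delta_{2,k}).\tag{2.1}$$

### 2.3 The filter

The filter $\mathcal F$ is a list of pairs $(\bar\theta,\bar f)$. For a fixed $\gamma\in(0,1)$, a point $w$ is *acceptable* if every pair in the list satisfies

$$\theta(w)<(1-\gamma)\bar\theta\quad\text{or}\quad f(w)<\bar f-\gamma\bar\theta.\tag{2.2}$$

## 3 The derivative-free trust region algorithm

We first restate the method of [11] in our notation. The bound $\Delta_{\max}$ on the radii, which its definitions presuppose, is made explicit.

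**Algorithm 3.1** (The method of Xue and Sun).

**Step 0** (Initialization). Choose a feasible $w_0$, a multiplier $p_0$, interpolation sets, and incumbent radii $\Delta^{icb}_{i,0}\in(0,\Delta_{\max}]$. Let $\mathcal F=\emptyset$. The constants satisfy $\lambda,\kappa_\theta,\psi,\epsilon_c>0$, $\nu>\beta>0$, and

$$0<\eta_1\le\eta_2<\eta_3<1,\quad 0<\gamma_1\le\gamma_2<1\le\gamma_3,\quad 0<\mu_1<\mu_2<1,\quad \mu_1+\mu_2\le\eta_2-\eta_1.$$

**Step 1** (Models). Build the incumbent models, with criticality measure $\pi_k^{icb}$.

**Step 2** (Criticality). Keep the incumbent models and radii if $\pi^{icb}_k\ge\epsilon_c$, or if both sets are well-poised and $\|(\Delta^{icb}_{1,k},\Delta^{icb}_{2,k})\|\le\nu\pi_k^{icb}$. Otherwise, starting from the incumbent radii, build well-poised models on balls of geometrically decreasing radii $\hat\Delta_i$, until their measure $\pi_k$ satisfies $\|(\hat\Delta_1,\hat\Delta_2)\|\le\nu\pi_k$. Use these models, with

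$$\Delta_{i,k}=\min\{\max\{\hat\Delta_i,\beta\pi_k\},\Delta_{i,k}^{icb}\}.$$

**Step 3** (Trial step). Let $w_k+s_k$ minimize $Q_k$ on $B_k$.

**Step 4** (Filter).

(a) If $w_k+s_k$ is not acceptable, reject the step, choose factors $t_1,t_2\in[\gamma_1,\gamma_2]$, and go to Step 7.

(b) If it is acceptable and $\delta Q_k<\kappa_\theta\theta(w_k)^\psi$, enter $(\theta(w_k),f(w_k))$ in the filter and discard dominated pairs. Accept the step, choose $t_1,t_2\in[1,\gamma_3]$, and go to Step 7.

**Step 5** (Ratio test). Accept the step if $\rho_k\ge\eta_1$, and reject it otherwise.

**Step 6** (Radius factors). Block $i$ is in Case I if $|\delta Q_{i,k}|>\frac{\mu_1}2\delta Q_k$, and in Case II otherwise. Call it *good* if

$$e_{i,k}\ge-\tfrac{1-\eta_3}{2}\,\delta Q_k\ \ \text{(Case I)},\qquad |\delta L_{i,k}|\le\tfrac{\mu_2}2\,\delta Q_k\ \ \text{(Case II)}.$$

A good block gets $t_i\in[1,\gamma_3]$ if $\rho_k\ge\eta_1$, and $t_i=1$ otherwise. A block in Case I with $e_{i,k}<-\frac{1-\eta_2}2\delta Q_k$ gets $t_i\in[\gamma_1,\gamma_2]$. Any other block gets $t_i\in[\gamma_2,1]$.

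**Step 7** (Updates and geometry). Set $\Delta^{icb}_{i,k+1}=\min\{t_i\Delta_{i,k},\Delta_{\max}\}$ and

$$(w_{k+1},p_{k+1})=\begin{cases}(w_k+s_k,\ p_k+\lambda c(w_k+s_k))&\text{if the step is accepted},\\ (w_k,\ p_k)&\text{otherwise.}\end{cases}$$

Improve the interpolation sets with points of $B_k$. If a new point has a smaller value of $f$ than $w_{k+1}$, it replaces $w_{k+1}$. Increase $k$ and return to Step 1.

We consider infinite runs only. If the loop in Step 2 never ends, then both the model gradients and their errors tend to zero within the loop, so $\nabla L_k(w_k)=0$ already.

**Algorithm 3.2** (The safeguarded method). Fix $M\ge\sqrt2$ and numbers $\tau_k\ge0$ with $\sum_k\tau_k<\infty$. Run Algorithm 3.1 with the following changes.

- **(S1)** Omit Step 4(a), so that a point refused by the filter goes to Step 5.
- **(S2)** Use Step 4(b) only if also $\delta Q_k\le\tau_k$. In Step 7, skip the multiplier update if it would move the multiplier by more than $\tau_k$. Skip the replacement if it would move $w_{k+1}$ by more than $\tau_k$.
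- **(S3)** In Step 6, replace $t_i$ by $\max\{t_i,1\}$ at an uncertified iteration. At a certified iteration with a rejected step, choose $t_i\le\gamma_2$ for each block that is not good.
- **(S4)** Add the constraint $\|s_k\|\le Mr_k$ to Step 3.

**Remark 3.1.** Giving a refused point a second chance, as in (S1), follows Gould, Sainvitu and Toint [5]. Controlling the size of multiplier steps is familiar in augmented Lagrangian methods; see, e.g., [9]. The first part of (S3) is the rule of [3], and the second selects among choices that Step 6 already allows.

Safeguard (S4) is inactive when $\|(\Delta_{1,k},\Delta_{2,k})\|\le Mr_k$. Such comparability is implicit in the decrease estimate [11, (2.12)], which uses the norm of the pair of radii. A model that depends only on the block with the smaller radius need not achieve that decrease.

We need two elementary facts about Step 6; compare [2, Section 10.2].

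**Lemma 3.2.** *Let $\delta Q_k>0$ and $\sigma=\frac12\min\{1-\eta_3,\mu_2-\mu_1\}$. If $|e_{i,k}|\le\sigma\delta Q_k$, then block $i$ is good. If both blocks are good, then $\rho_k\ge\eta_1$.*

*Proof.* The first claim is immediate in Case I. In Case II it follows from $|\delta L_{i,k}|\le(\frac{\mu_1}2+\sigma)\delta Q_k$. For the second claim, a good block satisfies

$$e_{i,k}\ge-\tfrac12\max\{1-\eta_3,\mu_1+\mu_2\}\,\delta Q_k\ge-\tfrac12(1-\eta_1)\,\delta Q_k.$$

Hence $\delta L_k=\delta Q_k+e_{1,k}+e_{2,k}\ge\eta_1\delta Q_k$. □

## 4 Convergence analysis

The remaining hypotheses of [11] are as follows.

**Assumption 4.1.** *The functions $f$ and $c$, and their first and second derivatives, are bounded on $\bigcup_kB_k$.*

**Assumption 4.2.** *There is $\kappa\ge1$ such that $\|\nabla^2Q_k\|\le\kappa$ on $B_k$ for all $k$.*

**Assumption 4.3.** *The sequences $\{w_k\}$ and $\{p_k\}$ are bounded.*

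These collect [11, Assumptions 2.1 and 4.1–4.4]. There the bounds on $f_i$ are imposed on the $\Delta_{\max}$-neighborhood of its initial level set, to which evaluations are assumed to be confined. Our examples satisfy that formulation too.

### 4.1 Counterexamples for Algorithm 3.1

In both examples $x$ and $y$ are scalars and $u=\lambda=1$. The $f_i$ have degree at most two, so quadratic interpolation gives $Q_k=L_k$ for any poised sets. We may take the sets to be well-poised throughout. Thus $\rho_k=1$, and both blocks are always good. Also $f(w_k)=0=\min f$ for $k\ge1$, so Step 7 never replaces an iterate.

**Example 4.1** (The filter blocks all steps). Choose $a>0$ with

$$\tfrac72a^2<\kappa_\theta(a^2/2)^\psi.\tag{4.1}$$

This is possible for every $\kappa_\theta>0$ and $\psi\ne1$; one instance is $\kappa_\theta=\frac12$, $\psi=2$, $a=6$. Take

$$f_1=0,\quad f_2=y^2,\quad c=x,\quad w_0=(0,0),\quad p_0=-6a,$$

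with $\Delta^{icb}_{i,0}=\Delta_{\max}=a$, $\gamma_3=1$ and $\epsilon_c<a$. Then $L_k=y^2+p_kx+\frac12x^2$, and every trial point has $y=0$. The run is as follows; Step 2 changes nothing because $\pi_k=G_k>\epsilon_c$.

| $k$ | $x_k$ | $p_k$ | $G_k$ | trial value of $x$ | outcome |
|---|---|---|---|---|---|
| $0$ | $0$ | $-6a$ | $6a$ | $a$ | accepted in Step 5 |
| $1$ | $a$ | $-5a$ | $4a$ | $2a$ | accepted in Step 4(b) |
| $\ge2$ | $2a$ | $-3a$ | $a$ | $2a+\Delta_{1,k}$ | rejected in Step 4(a) |

Indeed, at $k=0$ the filter is empty and $\theta(w_0)=0$, so Step 5 is reached. At $k=1$ we have $\delta Q_1=\frac72a^2$, so (4.1) puts $(a^2/2,0)$ in the filter. Every later trial point has $\theta>2a^2$ and $f=0$, and so violates (2.2). Hence $G_k=a$ for all $k\ge2$.

The outcome is the same if Step 4(b) stores the pair $(2a^2,0)$ of the trial point, as [11, (2.16)] suggests.

**Example 4.2** (The multiplier update cycles). Take

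$$f_1=0,\quad f_2=2y^2,\quad c=(x,\ 1-x^2-y^2),\quad w_0=(0,1),\quad p_0=(-\tfrac12,1).$$

Let $\kappa_\theta\le1$, $\epsilon_c<\frac12$, $\Delta^{icb}_{i,0}=1$ and $\Delta_{\max}=\gamma_3=2$. In Step 6 choose $t_i=2$ at $k=0$, and $t_i=1$ afterwards. For $\zeta=\pm1$, expansion gives

$$L\big(w,(\tfrac\zeta2,1)\big)=h(\zeta x)+x^2y^2+\tfrac12y^4,\qquad h(z)=\tfrac12z(z+1)+(1-z^2)+\tfrac12(1-z^2)^2.$$

We have $h(-1)=0$, $h(1)=1$ and $h'(1)=-\frac12$. For $|z|<1$ we have $h(z)\ge(1+z)(1-\frac z2)>0$. For $z\ge1$ we have $h(z)\ge\frac12$, because $v+\frac12v^2\ge-\frac12$ for all real $v$. So $(-\zeta,0)$ is the unique minimizer of this Lagrangian on the half-plane $\zeta x\ge-1$.

At $k=0$ we have $\zeta=-1$, $\nabla L_0(w_0)=(-\frac12,2)$ and $B_0=[-1,1]\times[0,2]$. Step 5 accepts $w_1=(1,0)$, and $p_1=(\frac12,1)$.

Now suppose that $w_k=(\zeta,0)$, $p_k=(\frac\zeta2,1)$, both radii equal $2$, and the filter is empty. Then $\pi_k=G_k=\frac12>\epsilon_c$. The region $B_k$ lies in the half-plane above and contains $(-\zeta,0)$, which is therefore the trial point. Since $\delta Q_k=1>\kappa_\theta2^{-\psi}$, the filter stays empty and Step 5 accepts. The new multiplier is $(-\frac\zeta2,1)$, so the same situation recurs with $-\zeta$. Hence $G_k=\frac12$ for all $k\ge1$.

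In each example the data are polynomial, the models are exact, and the iterates, multipliers and radii are bounded. This proves the following.

**Theorem 4.3.** *There are infinite runs of Algorithm 3.1 that satisfy Assumptions 2.1–2.2 and 4.1–4.3 and for which $G_k$ is eventually a positive constant. Hence Theorems 4.10 and 4.11 of [11] are false as stated.*

The examples locate two gaps. The proof of [11, Lemma 4.5] infers acceptance from $\rho_k\ge\eta_1$, although Step 4(a) may reject first. The proofs of [11, Theorems 4.7 and 4.11] treat the $\delta L_k$ as decreases of a single function, although $L_k$ changes with $p_k$.

Example 4.1, run with equal radii, obeys (S2)–(S4) when $\tau_0$ and $\tau_1$ are large. Example 4.2 obeys (S1), (S3) and (S4). So neither (S1) nor (S2) can be dropped. We make no such claim for (S3) or (S4).

### 4.2 Convergence of Algorithm 3.2

Consider an infinite run of Algorithm 3.2 under Assumptions 2.1, 2.2, 4.1 and 4.2. Let $S$ be the set of iterations with an accepted step. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for a constant $C$ independent of $k$.

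By (S2), all multipliers lie in some ball $P$. By Assumption 4.1, $L$ and $\nabla_wL$ are bounded and Lipschitz on the convex sets $B_k\times P$, uniformly in $k$. Note that $B_k$ contains $w_k$, $w_k+s_k$ and $w_{k+1}$.

**Lemma 4.4.** *We have $G_k+r_k\lesssim\pi_k$ and $0<\pi_kr_k\lesssim\delta Q_k$. Consequently,*

$$G_k\|s_k\|+\|s_k\|^2\lesssim\delta Q_k.\tag{4.2}$$

*Proof.* If $\pi_k\ge\epsilon_c$, the first estimate holds because $G_k$ and $r_k$ are bounded. Otherwise, Step 2 ensures that the iteration is certified and that $\Delta_{i,k}\le\nu\pi_k$ for $i=1,2$. The estimate then follows from (2.1).

Choose $A\ge1$ with $r_k\le A\pi_k$ for all $k$; in particular, $\pi_k>0$. The step of length $\ell=r_k/(A\kappa)\le r_k$ along $-\nabla Q_k(w_k)$ is admissible in Step 3, and $\kappa\ell\le\pi_k$. Taylor's theorem gives

$$\delta Q_k\ge\ell\pi_k-\tfrac12\kappa\ell^2\ge\frac{\pi_kr_k}{2A\kappa}.$$

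Finally, (S4) gives $G_k\|s_k\|+\|s_k\|^2\lesssim(G_k+r_k)r_k\lesssim\pi_kr_k$, which proves (4.2). □

The left side of (4.2) bounds, up to a constant, the change along the step in both $L_k$ and $\|\nabla L_k\|^2$. The next lemma uses it for both.

**Lemma 4.5.** *The sum $\sum_{k\in S}\delta Q_k$ is finite, and the sequence $\{G_k\}$ converges.*

*Proof.* Let $(d_k,D_k)=(s_k,\delta Q_k)$ for $k\in S$, and $(d_k,D_k)=(0,0)$ otherwise. By (S2),

$$\|(w_{k+1},p_{k+1})-(w_k+d_k,p_k)\|\le2\tau_k.\tag{4.3}$$

We claim that, for some constant $C$,

$$L_k(w_k)-L_{k+1}(w_{k+1})\ge\eta_1D_k-C\tau_k.\tag{4.4}$$

If the step is rejected, or accepted in Step 5, this follows from (4.3) and the Lipschitz bound on $L$. If it is accepted in Step 4(b), Taylor's theorem, (4.2) and (S2) give $|\delta L_k|\lesssim D_k\le\tau_k$, so (4.3) again yields (4.4). Since $L_k(w_k)$ is bounded, summing (4.4) shows that $\sum_kD_k<\infty$.

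Next, (4.3) gives $|G_{k+1}-G_k|\lesssim\|d_k\|+\tau_k$. As $G_k$ and $\tau_k$ are bounded, (4.2) implies

$$\begin{aligned}|G_{k+1}^2-G_k^2|&\le2G_k|G_{k+1}-G_k|+|G_{k+1}-G_k|^2\\&\lesssim G_k\|d_k\|+\|d_k\|^2+\tau_k\ \lesssim\ D_k+\tau_k.\end{aligned}$$

The right side is summable, so $\{G_k^2\}$ converges. □

It remains to identify the limit.

**Theorem 4.6.** *Under Assumptions 2.1, 2.2, 4.1 and 4.2, every infinite run of Algorithm 3.2 satisfies*

$$\lim_{k\to\infty}\|\nabla L_k(w_k)\|=0.$$

*Proof.* Suppose that the limit of $G_k$ is positive. By Lemma 4.4 there is $\epsilon>0$ with $\pi_k\ge\epsilon$ for all $k$, and so $r_k\lesssim\delta Q_k$.

If Step 6 reduces radius $i$, then block $i$ is not good and, by (S3), the iteration is certified. Lemma 3.2 and (2.1) then give

$$r_k\lesssim\sigma\,\delta Q_k<|e_{i,k}|\le2\kappa_{ef}\Delta_{i,k}^2.$$

The reduced radius is thus at least $\gamma_1\Delta_{i,k}\ge\sqrt{br_k}$, where $b>0$ is independent of $k$. By (S1), the only other reductions occur in Step 2, and they leave the radius at least $\beta\epsilon$. Therefore

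$$r_{k+1}\ge\min\{r_k,\sqrt{br_k},\beta\epsilon\}\ge\min\{r_k,b,\beta\epsilon\},$$

and $\inf_kr_k>0$.

It follows that $\inf_k\delta Q_k>0$, so $S$ is finite by Lemma 4.5. From some iteration on, every step is then rejected in Step 5, and no radius increases. Infinitely many of these iterations are certified, by Assumption 2.2. At each of them some block is not good, by Lemma 3.2, and (S3) multiplies its radius by at most $\gamma_2<1$. Hence $r_k^2\le\Delta_{1,k}\Delta_{2,k}\to0$, a contradiction. □

**Remark 4.7.** The proof uses neither the feasibility of $w_0$ nor the contents of the filter, so it may start at any iteration. It therefore also covers every run of the unmodified Algorithm 3.1 that satisfies the same assumptions and eventually obeys (S1)–(S4), for some $M$ and some summable $\{\tau_k\}$.

**Remark 4.8.** Like [11, Theorem 4.11], Theorem 4.6 does not assert feasibility of accumulation points. Under (S2) the multiplier may eventually stop changing. Accumulation points are then stationary for a fixed augmented Lagrangian, and need not satisfy $c=0$. Forcing feasibility generally calls for a further mechanism, such as the penalty updates of classical augmented Lagrangian methods [10].

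## 5 Conclusions

The convergence theorem of [11] fails as stated, because the filter can block all descent steps and the multiplier update can undo the decrease that a step achieves. With safeguards (S1)–(S4), its conclusion holds. Inequality (4.2) makes the squared gradient norms converge, and a bound on the smaller radius shows that their limit is zero. We have not determined how far the summability required in (S2) can be weakened.
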